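# A Short Proof of Global Optimality for Robust Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the global optimality and complexity theorems of Wang and Zou for robust policy gradient under $R$-contamination. We first write their algorithms as projected descent along the robust $Q$-function, with a separate step size at each state. We then show, by one telescoping sum, that a block of such steps does the work of one step of value iteration. Convergence follows for all positive step sizes with divergent sum, and unit steps give complexity $\mathcal O(\epsilon^{-1})$ in place of $\mathcal O(\epsilon^{-3})$. The proof uses no smoothness estimate, gradient domination, performance difference lemma or stochastic approximation. Finally, we apply the same argument to tabular robust actor-critic.

## 1. Introduction

A policy trained in a simulator may perform badly when the real dynamics differ. Robust Markov decision processes (MDPs) guard against this by minimizing the worst-case cost over a set of transition kernels (Iyengar, 2005; Nilim & El Ghaoui, 2005). This cost is in general neither convex nor differentiable in the policy.

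Wang & Zou (2022), cited below as [WZ], introduced a policy gradient method for the $R$-contamination model. Their main result has two parts:

- The method converges to a global optimum [WZ, Theorem 4.2].
- A smoothed version finds an $\epsilon$-optimal policy in $\mathcal O(\epsilon^{-3})$ iterations [WZ, Theorem 5.5].

Their proof of the first part uses a Lipschitz estimate, a Polyak–Łojasiewicz (PL) inequality and a convergence theorem for Clarke sub-gradient methods. The second needs a smoothness estimate, another PL inequality and the theory of gradient mappings.

In this paper, both parts follow from one inequality. Let $e_t$ be the largest gap, over all states, between the robust value of the $t$-th policy and the optimal value. Let $\alpha_t$ be the step sizes, $\gamma$ the discount factor, and $\mu_{\min}$ the smallest initial-state probability. Then
$$
e_n\le \gamma e_k+\frac{1}{\mu_{\min}(\alpha_k+\dots+\alpha_{n-1})}\qquad(k<n).
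$$
Our contributions are as follows.

- We prove this inequality from the definition of projection and the monotonicity of the Bellman operator (Lemma 4.1). Letting $n\to\infty$ and then $k\to\infty$ gives global optimality, without the hypothesis $\sum_t\alpha_t^2<\infty$ of [WZ]. A short induction gives an $\mathcal O(1/n)$ rate (Theorem 4.2).
- We show that smoothing changes only the step sizes, and so introduces no bias. This gives the complexity theorem of [WZ] with its stated constants (Theorem 5.1).
- We treat the actor's sampling noise as a further change of step sizes. This gives the actor-critic theorem of [WZ], even with batch size one (Theorem 6.1).

No result of [WZ] is assumed. In particular, we rederive their gradient formulas.

### 1.1 Related Works

**Global optimality of vanilla policy gradient method.** The closest earlier proofs concern ordinary MDPs. Laroche & Tachet des Combes (2021) proved monotone improvement, optimality and finite termination for state-dependent step sizes with divergent sums. They gave no iteration bound under direct parameterization. Liu et al. (2023) obtained an $\mathcal O(1/n)$ rate and finite termination for every constant step size. Both works bound from below the improvement made by a single step. In Liu et al., this bound comes from an explicit formula involving the support of the projection, and is then combined with the performance difference lemma and a change of measure. We need only that a step does no harm. Our finite-termination argument is a variant of the ones in these works.

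**Policy mirror descent.** Telescoping the three-point inequality is standard in online learning (Zinkevich, 2003) and in policy mirror descent (Agarwal et al., 2021; Xiao, 2022; Lan, 2023). The latter analyses average over states before summing over time. Liu et al. (2023) point out that the visitation weights in the policy gradient obstruct this approach. We remove the obstruction by summing over time at a single state, with that state's own weights, and only then maximizing over states. We have not found this step in earlier work.

The other ingredients are known. Monotonicity is the policy improvement argument of Howard (1960). One-step bounds like the case $n=k+1$ of our inequality have been used with large step sizes (Johnson et al., 2023; Liu et al., 2024, Remark 2.4). Arguing in blocks of steps is familiar from asynchronous dynamic programming (Bertsekas & Tsitsiklis, 1996).

**Direct policy search for robust RL.** Li et al. (2022) analyzed robust policy mirror descent, whose update has no visitation weights. Wang et al. (2023) and Kitamura et al. (2026) analyzed projected sub-gradient descent through Moreau envelopes, with complexity $\mathcal O(\epsilon^{-4})$. The latter paper corrects the conditions under which that bound holds. Wang et al. (2023, Proposition F.1) also observed that an $R$-contamination MDP has the same optimal policies as an ordinary MDP with a smaller discount factor. Lemma 3.1 is their observation, written for a fixed policy and extended to the smoothed operator.

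## 2. Preliminaries

**Markov Decision Process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. The costs are $c(s,a)\in[0,1]$, the nominal transition distributions are $p_s^a$, and the discount factor is $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. We write $\pi(s)$ and $Q(s)$ for the vectors $\pi(\cdot|s)$ and $Q(s,\cdot)$. Inequalities between vectors are entrywise, a scalar added to a vector is added to every entry, and $\|\cdot\|$ is the Euclidean norm.

**Robust MDP.** Under $R$-contamination, with $R\in[0,1]$, nature may replace $p_s^a$ by $(1-R)p_s^a+Rp'$ for any $p'\in\Delta(\mathcal S)$. To treat the original and smoothed problems together, define
$$
m_\infty(V)=\max_sV(s),\qquad m_\sigma(V)=\frac1\sigma\log\sum_se^{\sigma V(s)}\quad(0<\sigma<\infty).
$$
The value functions of a policy $\pi$ solve
$$
Q_\sigma^\pi(s,a)=c(s,a)+\gamma(1-R)\langle p_s^a,V_\sigma^\pi\rangle+\gamma R\,m_\sigma(V_\sigma^\pi),
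\qquad
V_\sigma^\pi(s)=\langle\pi(s),Q_\sigma^\pi(s)\rangle. \tag{1}
$$
Each $m_\sigma$ is monotone and satisfies $m_\sigma(V+z)=m_\sigma(V)+z$ for $z\in\mathbb R$. Hence (1) is the fixed-point equation of a $\gamma$-contraction and has a unique solution.

We drop the subscript when $\sigma=\infty$. Subtracting two copies of (1) gives
$$
Q^\pi(s,a)-Q^{\pi'}(s,a)\le\gamma\max\big(V^\pi-V^{\pi'}\big). \tag{2}
$$

We use two basic facts of robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). First, $V^\pi$ is the worst-case discounted cost, so $0\le V^\pi\le H$. Second, there is a policy $\pi^*$ whose value functions $V^*,Q^*$ satisfy $V^*\le V^\pi$ for all $\pi$ and $V^*(s)=\min_aQ^*(s,a)$. By uniqueness in (1), every policy supported on minimizers of $Q^*$ has value $V^*$.

For $\rho\in\Delta(\mathcal S)$ and a parameterized policy $\pi_\theta$, let $J_{\sigma,\rho}(\theta)=\langle\rho,V_\sigma^{\pi_\theta}\rangle$. Let $J_\rho=J_{\infty,\rho}$ and $J_\rho^*=\langle\rho,V^*\rangle$.

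**Projection.** Euclidean projection onto $\Delta(\mathcal A)$ has the form $\operatorname{proj}(v)=(v+\lambda)_+$, where the scalar $\lambda$ makes the entries sum to one. It is unchanged when a constant is added to $v$.

Let $x,y\in\Delta(\mathcal A)$, $\eta\ge0$ and $x^+=\operatorname{proj}(x-\eta g)$. The defining inequality $\langle x-\eta g-x^+,\,y-x^+\rangle\le0$ rearranges to the three-point inequality
$$
2\eta\langle g,x^+-y\rangle\le\|x-y\|^2-\|x^+-y\|^2-\|x^+-x\|^2. \tag{3}
$$

## 3. Robust Policy Gradient

Put $\beta=\gamma(1-R)$ and $r=\gamma R/(1-\gamma)$. Let $P_\pi$ and $c_\pi$ be the nominal transition matrix and the cost vector under $\pi$, and let $D_\pi=(I-\beta P_\pi)^{-1}=\sum_{j\ge0}\beta^jP_\pi^j$. The nominal MDP with discount factor $\beta$ has value functions
$$
U^\pi=D_\pi c_\pi,\qquad q^\pi(s,a)=c(s,a)+\beta\langle p_s^a,U^\pi\rangle .
$$

**Lemma 3.1.** *For every policy $\pi$ and every $\sigma\in(0,\infty]$,*
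$$
V_\sigma^\pi=U^\pi+r\,m_\sigma(U^\pi),\qquad Q_\sigma^\pi=q^\pi+r\,m_\sigma(U^\pi).
$$
*In particular, $Q_\sigma^\pi(s,a)-Q^\pi(s,a)$ does not depend on $(s,a)$.*

Let the parameter set $\Theta$ be open or convex. Derivatives and null sets are understood within its affine hull. For $\sigma<\infty$, let $\nu$ be the distribution proportional to $e^{\sigma V_\sigma^{\pi_\theta}}$. For $\sigma=\infty$, let $\nu$ be the point mass at any maximizer of $V^{\pi_\theta}$. For $\mu\in\Delta(\mathcal S)$, define
$$
\psi_{\sigma,\mu}(\theta)=\sum_sw(s)\sum_a\nabla\pi_\theta(a|s)\,Q_\sigma^{\pi_\theta}(s,a),
\qquad w^\top=(\mu+r\nu)^\top D_{\pi_\theta}. \tag{4}
$$
Since $(1-\beta)\mu^\top D_\pi$ is the visitation distribution $d_\mu^\pi$ of [WZ], these are the expressions in [WZ, Theorems 3.3 and 5.1].

**Theorem 3.2 (Robust Policy Gradient).** *Let $\pi_\theta$ be differentiable in $\theta$.*

1. *If $\sigma<\infty$, then $\psi_{\sigma,\mu}=\nabla J_{\sigma,\mu}$.*
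2. *At every $\theta$, $\psi_{\infty,\mu}(\theta)$ is a Fréchet sub-gradient of $J_\mu$. If $\nabla\pi_\theta$ is bounded, then almost everywhere $J_\mu$ is differentiable with gradient $\psi_{\infty,\mu}$.*

Fix $\mu$ with $\mu_{\min}=\min_s\mu(s)>0$. The two methods of [WZ] are
$$
\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-\alpha_t\psi_{\sigma,\mu}(\theta_t)\big),\qquad \alpha_t>0,\quad\theta_0\in\Theta. \tag{5}
$$
The case $\sigma=\infty$ is *robust policy gradient*, their Algorithm 1. The case $\sigma<\infty$ is *smoothed robust policy gradient*, their Algorithm 2.

## 4. Global Optimality: Direct Parameterization

From now on, $\Theta=\Delta(\mathcal A)^{\mathcal S}$ and $\pi_\theta(a|s)=\theta_{s,a}$. A gradient along $\Theta$ is determined up to one constant per state, which the projection ignores. Write $\pi_t,V_t,Q_t$ for the $t$-th policy and its unsmoothed value functions, and put $e_t=\max(V_t-V^*)$. For every $\rho$,
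$$
0\le J_\rho(\theta_t)-J_\rho^*\le e_t .
$$

The $(s,a)$ entry of (4) is now $w(s)Q_\sigma^{\pi_\theta}(s,a)$. The $j=0$ term of $D_\pi$ shows that $w\ge\mu$. Thus robust policy gradient takes the form
$$
\pi_{t+1}(s)=\operatorname{proj}\big(\pi_t(s)-\eta_t(s)Q_t(s)\big), \tag{6}
$$
with $\eta_t(s)\ge\alpha_t\mu_{\min}$. We use nothing else about the gradient.

**Lemma 4.1.** *Let $(\pi_t)$ satisfy (6) with arbitrary $\eta_t(s)>0$. Then $V_{t+1}\le V_t$ for all $t$, and for all $k<n$,*
$$
e_n\le\gamma e_k+\frac1{\min_s\sum_{t=k}^{n-1}\eta_t(s)}. \tag{7}
$$

**Theorem 4.2 (Global Optimality).** *Consider robust policy gradient and any $\rho\in\Delta(\mathcal S)$.*

1. *If $\sum_t\alpha_t=\infty$, then $J_\rho(\theta_t)$ decreases to $J_\rho^*$.*
2. *If $\alpha_t\ge\alpha$ for all $t$, where $0<\alpha\le1$, then for every $n\ge1$,*
$$
J_\rho(\theta_n)-J_\rho^*\le\frac{8}{(1-\gamma)^2\mu_{\min}\,\alpha n}. \tag{8}
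$$
3. *If $\sum_t\alpha_t=\infty$, then $\theta_t$ equals a fixed optimal policy for all sufficiently large $t$.*

Parts 1 and 3 contain [WZ, Theorem 4.2], whether convergence there refers to values or to iterates. They hold for every initial policy and every way of breaking ties in (4). Non-differentiability causes no difficulty, because a jump in the maximizing state changes only the numbers $\eta_t(s)$.

Although we do not need it, the PL inequality [WZ, Theorem 4.1] also follows from (2). Suppose $V^{\pi_\theta}-V^*$ attains its maximum $e$ at $s$. Then $\langle\pi_\theta(s)-\pi^*(s),Q^{\pi_\theta}(s)\rangle\ge(1-\gamma)e$. Let $\hat\pi$ agree with $\pi^*$ at $s$ and with $\pi_\theta$ elsewhere. This gives
$$
\langle\pi_\theta-\hat\pi,\psi_{\infty,\mu}(\theta)\rangle\ge(1-\gamma)\mu_{\min}\big(J_\rho(\theta)-J_\rho^*\big).
$$

## 5. Smoothed Robust Policy Gradient

For their complexity theorem, [WZ] take $\rho=\mu$ and
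$$
\sigma=\frac{2\gamma R\log|\mathcal S|}{\epsilon(1-\gamma)},\qquad
\alpha_t=\frac1{L_\sigma},\qquad
T=\frac{64|\mathcal S|\,C_{PL}^2L_\sigma C_\sigma}{\epsilon^2}. \tag{9}
$$
Here $C_{PL}=H/\mu_{\min}$ and $C_\sigma=H(1+2\gamma R\log|\mathcal S|/\sigma)\ge H$. Their constant $L_\sigma=\mathcal O(\epsilon^{-1})$ is an explicit sum of nonnegative terms. Under direct parameterization one of these terms is $|\mathcal A|^2HC_\sigma/(1-\beta)$, so $L_\sigma\ge1$. We do not need to know that it is a smoothness constant. If $\gamma R\log|\mathcal S|=0$, then (1) does not depend on $\sigma$, and any $\sigma>0$ may be used.

**Theorem 5.1 (Convergence Rate).** *For every $\sigma\in(0,\infty)$, all conclusions of Theorem 4.2 hold for smoothed robust policy gradient, with the unsmoothed objective $J_\rho$. In particular, for every $\epsilon>0$, the choices (9) give*
$$
\min_{t\le T-1}J_\rho(\theta_t)-J_\rho^*\le\epsilon .
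$$

[WZ, Theorem 5.5] is the last statement with $3\epsilon$ on the right. By (8), their step size needs only $\mathcal O(\epsilon^{-2})$ iterations, and unit steps need only $\mathcal O(\epsilon^{-1})$.

## 6. Robust Actor-Critic

In iteration $t$ of the tabular actor-critic method of [WZ], a critic supplies $\hat Q_t$ with
$$
\|\hat Q_t-Q_\sigma^{\pi_t}\|_\infty\le\epsilon_{\rm est}.
$$
As in [WZ, Theorem 6.1], this accuracy is a hypothesis. The actor then draws $M$ pairs of states $(y^i,x^i)$. Given the history $\mathcal F_t$, which includes $\hat Q_t$, each $y^i$ has law $d_\mu^{\pi_t}$. The law of $x^i$ will not matter. The update is
$$
\pi_{t+1}(s)=\operatorname{proj}\big(\pi_t(s)-\alpha\hat w_t(s)\hat Q_t(s)\big),\qquad
\hat w_t(s)=\frac1M\sum_{i=1}^M\frac{\mathbf 1\{y^i=s\}+r\mathbf 1\{x^i=s\}}{1-\beta}.
$$

**Theorem 6.1.** *Let $\sigma\in(0,\infty]$, $M\ge1$, $T\ge1$ and $0<\alpha\le1$, and suppose $\alpha T\epsilon_{\rm est}\le1$. Then for every $\rho$,*
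$$
\mathbb E\big[J_\rho(\theta_T)-J_\rho^*\big]\le\frac{C_{AC}}{\alpha T},\qquad C_{AC}=\frac{72|\mathcal A|H^5}{\mu_{\min}^2}.
$$

For $\epsilon\le H$, the expected error is therefore at most $\epsilon$ when $T=\lceil C_{AC}/(\alpha\epsilon)\rceil$ and $\epsilon_{\rm est}\le\epsilon/(2C_{AC})$. With the step size $\alpha=1/(2L_\sigma)$ of [WZ], this requires $T=\mathcal O(\epsilon^{-2})$ and $\epsilon_{\rm est}=\mathcal O(\epsilon)$, with any $M$. It implies [WZ, Theorem 6.1], which reaches error $7\epsilon$ with $T=\mathcal O(\epsilon^{-3})$, $\epsilon_{\rm est}=\mathcal O(\epsilon^2)$ and $M=\mathcal O(\epsilon^{-2})$.

## 7. Discussions

The worst-case state, the smoothing and the actor's sampling all enter the update only through step sizes, and Lemma 4.1 allows these to be arbitrary. Its proof uses the uncertainty set only through (2), the identity $V^\pi(s)=\langle\pi(s),Q^\pi(s)\rangle$ and the existence of $\pi^*$. It therefore applies to iteration (6) for every compact $(s,a)$-rectangular uncertainty set.

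Like the optimality theorems of [WZ], the argument requires direct parameterization. When parameters are shared between states, a step can make some state worse, and the first part of the lemma fails.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98), 2021.

Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Howard, R. A. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Iyengar, G. N. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. In *NeurIPS*, 2023.

Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., and Szepesvári, C. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

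Lan, G. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. *Mathematical Programming*, 198, 2023.

Laroche, R. and Tachet des Combes, R. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. In *NeurIPS*, 2021. arXiv:2109.14727.

Li, Y., Lan, G., and Zhao, T. First-order policy optimization for robust Markov decision process. arXiv:2209.10579, 2022.

Liu, J., Li, W., Lin, D., Wei, K., and Zhang, Z. On the convergence of projected policy gradient for any constant step sizes. arXiv:2311.01104, 2023.

Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

Nilim, A. and El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5):780–798, 2005.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *NIPS*, 1999.

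Wang, Q., Ho, C. P., and Petrik, M. Policy gradient in robust MDPs with global convergence guarantee. In *ICML*, 2023. arXiv:2212.10439.

[WZ] Wang, Y. and Zou, S. Policy gradient method for robust reinforcement learning. In *ICML*, PMLR 162:23484–23526, 2022. arXiv:2205.07344.

Xiao, L. On the convergence rates of policy gradient methods. *JMLR*, 23, 2022.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

# Appendix

## A. Robust Policy Gradient

### A.1 Proof of Lemma 3.1: Robust Value Function

Put $z=r\,m_\sigma(U^\pi)$, so that $\gamma R\,m_\sigma(U^\pi)=(1-\gamma)z$. Substituting $U^\pi+z$ into the right side of the first equation of (1) gives
$$
q^\pi+\gamma z+\gamma R\,m_\sigma(U^\pi)=q^\pi+z .
$$
Averaging over $\pi$ returns $U^\pi+z$. So this pair is the unique solution of (1). ∎

### A.2 Proof of Theorem 3.2: Sub-gradient of Robust Value Function

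The map $\pi\mapsto U^\pi$ is smooth near the compact set of policies. Abbreviate $U=U^{\pi_\theta}$ and $q=q^{\pi_\theta}$. As in Sutton et al. (1999), differentiating $U(s)=\langle\pi_\theta(s),q(s)\rangle$ gives
$$
\nabla U=G+\beta P_{\pi_\theta}\nabla U,\qquad G(s)=\sum_a\nabla\pi_\theta(a|s)\,q(s,a).
$$
Hence $\nabla U=D_{\pi_\theta}G$. Since $\sum_a\pi_\theta(a|s)$ is constant on $\Theta$, Lemma 3.1 lets us replace $q$ by $Q_\sigma^{\pi_\theta}$ in $G$. Thus $\psi_{\sigma,\mu}=(\mu+r\nu)^\top\nabla U$. The same lemma gives
$$
J_{\sigma,\mu}=\langle\mu,U\rangle+r\,m_\sigma(U).
$$

For $\sigma<\infty$ we have $\nabla m_\sigma(U)=\nu$, and part 1 is the chain rule.

For $\sigma=\infty$, hold $\nu$ fixed. The differentiable function $\theta'\mapsto\langle\mu+r\nu,U^{\pi_{\theta'}}\rangle$ lies below $J_\mu$ and equals it at $\theta$. Its gradient $\psi_{\infty,\mu}(\theta)$ is therefore a Fréchet sub-gradient, and equals $\nabla J_\mu(\theta)$ at every interior point of differentiability. If $\nabla\pi_\theta$ is bounded, then $J_\mu$ is locally Lipschitz, and so is differentiable almost everywhere by Rademacher's theorem. ∎

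### A.3 Proof of Lemma 4.1: Contraction over a Block of Steps

Put $W_t(s)=\langle\pi_{t+1}(s),Q_t(s)\rangle$. Taking $y=x=\pi_t(s)$ in (3) gives $W_t\le V_t$. With $u=\max(V_{t+1}-V_t)$, averaging (2) over $\pi_{t+1}$ gives
$$
V_{t+1}\le W_t+\gamma u. \tag{10}
$$
Hence $u\le\gamma u$, so $u\le0$ and $V_{t+1}\le W_t\le V_t$.

Fix a state $s$. For $k\le t<n$, (2) and this monotonicity give
$$
\langle Q_t(s),\pi_{t+1}(s)-\pi^*(s)\rangle\ \ge\ W_t(s)-V^*(s)-\gamma e_t\ \ge\ V_n(s)-V^*(s)-\gamma e_k .
$$
Multiply by $\eta_t(s)$ and sum over $t$. By (3) with $y=\pi^*(s)$, the left side is bounded by a telescoping sum, so
$$
\big(V_n(s)-V^*(s)-\gamma e_k\big)\sum_{t=k}^{n-1}\eta_t(s)\ \le\ \tfrac12\|\pi_k(s)-\pi^*(s)\|^2\ \le\ 1 .
$$
Divide by the sum and maximize over $s$. ∎

### A.4 Proof of Theorem 4.2: Convergence and Global Optimality

*Part 1.* By Lemma 4.1, $V_t$ is nonincreasing and $e_t$ has a limit $e_\infty\ge0$. Letting $n\to\infty$ in (7) gives $e_\infty\le\gamma e_k$. Letting $k\to\infty$ gives $e_\infty\le\gamma e_\infty$, so $e_\infty=0$.

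*Part 2.* By (7), $e_n\le\gamma e_k+K/(n-k)$ with $K=1/(\alpha\mu_{\min})\ge1$. Apply Lemma D.1.

*Part 3.* Fix $s$. Let $\mathcal A^*$ be the set of minimizers of $Q^*(s,\cdot)$, and let $b_t$ be the mass of $\pi_t(s)$ outside $\mathcal A^*$. Part 1 and (2) give $Q_t\to Q^*$. So there are $z\in\mathbb R$ and $\kappa>0$ such that, for large $t$, $Q_t(s,a)\le z-\kappa$ on $\mathcal A^*$ and $Q_t(s,a)\ge z+\kappa$ off $\mathcal A^*$. For some scalar $\lambda_t$, the update reads
$$
\pi_{t+1}(a|s)=\big(\pi_t(a|s)+\eta_t(s)(\lambda_t-Q_t(s,a))\big)_+ .
$$
If $\lambda_t\ge z$, each action in $\mathcal A^*$ gains at least $\kappa\eta_t(s)$. If $\lambda_t<z$, each other action loses at least that much or ends with mass zero. In both cases $b_{t+1}\le(b_t-\kappa\eta_t(s))_+$. Since $\sum_t\eta_t(s)=\infty$, we get $b_t=0$ for all large $t$.

Once this holds at every state, $\pi_t$ is optimal and $Q_t=Q^*$. Then the left side of (3) with $y=x=\pi_t(s)$ is nonnegative, which forces $\pi_{t+1}=\pi_t$. ∎

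## B. Smoothed Robust Policy Gradient

### B.1 Proof of Theorem 5.1: Convergence Rate

By Lemma 3.1, $Q_\sigma^{\pi_t}$ and $Q_t$ differ by a constant, which the projection ignores. So the smoothed iterates also satisfy (6) with $\eta_t(s)\ge\alpha_t\mu_{\min}$, and the proof of Theorem 4.2 applies unchanged.

Now take the parameters (9). If $\epsilon\ge H$, every policy is $\epsilon$-optimal. Otherwise $C_\sigma/\epsilon\ge1$, so
$$
T\ge\frac{64H^2L_\sigma}{\mu_{\min}\epsilon}\ge64 .
$$
Apply (8) with $\alpha=1/L_\sigma$ and $n=\lfloor T\rfloor-1\ge T/2$. The error at step $n$ is at most $16H^2L_\sigma/(\mu_{\min}T)\le\epsilon/4$. ∎

## C. Robust Actor-Critic under Tabular Setting

### C.1 Proof of Theorem 6.1: Global Convergence

Write $\delta=\epsilon_{\rm est}$ and $\eta_t=\alpha\hat w_t$. By Lemma 3.1, we may shift $\hat Q_t$ by a constant, without changing the update, so that $\|\hat Q_t-Q_t\|_\infty\le\delta$. The weights satisfy
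$$
\hat w_t\ge0,\qquad\sum_s\hat w_t(s)=\frac{1+r}{1-\beta}=H,\qquad\mathbb E[\hat w_t\mid\mathcal F_t]\ge\mu .
$$
We repeat Section A.3 along each sample path.

Let $h=\|\pi_{t+1}(s)-\pi_t(s)\|$. If $\eta_t(s)>0$, then (3) with $y=x$ gives
$$
W_t(s)-V_t(s)\le\sqrt{|\mathcal A|}\,\delta h-\frac{h^2}{\eta_t(s)}\le\xi,\qquad\xi=\frac{\alpha H|\mathcal A|\delta^2}4 .
$$
If $\eta_t(s)=0$, then $W_t(s)=V_t(s)$. Now (10) gives $u\le\xi+\gamma u$, so $u\le H\xi$. Hence $V_{t+1}\le V_t+H\xi$ and $V_{t+1}\le W_t+H\xi$.

Fix $k<n\le T$ and put $\ell=n-k$. For $k\le t<n$ we have $V_n\le W_t+(n-t)H\xi$ and $e_t\le e_k+(t-k)H\xi$. Therefore
$$
\langle\hat Q_t(s),\pi_{t+1}(s)-\pi^*(s)\rangle\ge V_n(s)-V^*(s)-\gamma e_k-\ell H\xi-2\delta .
$$
Let $E$ be the event that $\sum_{t=k}^{n-1}\hat w_t(s)\ge\ell\mu_{\min}/2$ for all $s$. On $E$, the telescoping sum of Section A.3 gives
$$
e_n\le\gamma e_k+\ell H\xi+2\delta+\frac2{\alpha\ell\mu_{\min}} .
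$$

The vector $Z=\sum_{t=k}^{n-1}\big(\hat w_t-\mathbb E[\hat w_t\mid\mathcal F_t]\big)$ is a sum of martingale differences, so $\mathbb E\|Z\|^2\le\ell H^2$. Outside $E$ we have $\|Z\|\ge\ell\mu_{\min}/2$. Thus $\mathbb P(E^c)\le4H^2/(\ell\mu_{\min}^2)$ by Markov's inequality. Using $e_n\le H$ on $E^c$, together with $\delta\le1/(\alpha\ell)$ and $\alpha\le1$, we obtain
$$
\mathbb Ee_n\le\gamma\,\mathbb Ee_k+\frac1{\alpha\ell}\left(\frac{|\mathcal A|H^2}4+2+\frac2{\mu_{\min}}+\frac{4H^3}{\mu_{\min}^2}\right)
\le\gamma\,\mathbb Ee_k+\frac{9|\mathcal A|H^3}{\mu_{\min}^2\alpha\ell}.
$$
Apply Lemma D.1 to $x_n=\mathbb Ee_n$. ∎

## D. A Useful Lemma

**Lemma D.1.** *Let $K\ge1$ and $x_0,\dots,x_T\in[0,H]$. Suppose $x_n\le\gamma x_k+K/(n-k)$ whenever $0\le k<n\le T$. Then $x_n\le8H^2K/n$ for $1\le n\le T$.*

*Proof.* Put $C=8H^2K$ and use induction on $n$. Let $\ell=\lfloor n/(2H)\rfloor$. If $\ell=0$, then $nx_n\le2H^2\le C$. Otherwise $\ell\ge n/(4H)$, and $k=n-\ell$ satisfies $(1+\gamma)n/2\le k<n$. The induction hypothesis at $k$ gives
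$$
nx_n\le\frac{2\gamma}{1+\gamma}\,C+4HK\le\frac{1+\gamma}2\,C+\frac{1-\gamma}2\,C=C. \qquad∎
$$
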